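\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{{\mathbb R}}
\newcommand{\ints}{{\mathbb Z}}
\newcommand{\vor}{\operatorname{Vor}}
\newcommand{\abf}{\mathbf a}
\newcommand{\ebf}{\mathbf e}
\newcommand{\gbf}{\mathbf g}
\newcommand{\pbf}{\mathbf p}
\newcommand{\ubf}{\mathbf u}
\newcommand{\vbf}{\mathbf v}
\newcommand{\wbf}{\mathbf w}
\newcommand{\xbf}{\mathbf x}
\newcommand{\ybf}{\mathbf y}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{On the moments of the root lattices and of lattices within bounded index of them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a linear recursion, of first order in $m$, for the moments $\int\|\xbf\|^{2m}d\xbf$ of the Voronoi cell of every lattice between a root lattice and its dual. Its size is polynomial in the dimension when the index and the number of irreducible components are bounded. We also obtain a recursion of polynomial size for every lattice within bounded index of $A_n$, $D_n$ or $\ints^n$. For $A_n$ the first $m$ moments cost $O(n^2m)$ arithmetic operations, and the resulting recurrence in $m$ has asymptotically the least possible order. The recursions express the probability of correct decoding as a series of positive terms, which we write out for $E_8$.
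\end{abstract}

\section{Introduction}

Many of the standard signal sets and quantizers in small dimensions come from the root lattices $A_n$, $D_n$, $E_6$, $E_7$, $E_8$, or from lattices glued from them~\cite{SPLAG}. The error probability of a lattice in Gaussian noise is determined by the \emph{moments} of its Voronoi cell, and hundreds of moments can be needed to evaluate it. McKilliam, Subramanian, Viterbo and Clarkson~\cite{MSVC} found a recursive formula for all the moments of $A_n$. Their proof depends on the Voronoi cell being a projected hypercube, and for $E_8$ they use a union bound instead.

We strengthen their theorem in three ways. First, we obtain all the moments of every lattice between a root lattice and its dual. The recursion has polynomial size when the index and the number of components are bounded, as they are for $D_n$, $D_n^+$, $D_n^*$ and the Coxeter lattices $A_n^r$ with $r$ fixed. Second, we obtain a recursion of polynomial size for every lattice within bounded index of $A_n$, $D_n$ or $\ints^n$, with no assumption of symmetry. Third, for $A_n$ itself the first $m$ moments cost $O(n^2m)$ operations, against order $nm^4$ for direct evaluation of the formula in~\cite{MSVC}. Our recursion for $A_n$ has $\lfloor (n+1)^2/4\rfloor$ unknowns, and we prove that no linear recurrence in $m$ with polynomial coefficients has asymptotically smaller order.

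Most earlier work concerns the second moment. Conway and Sloane~\cite{CS} computed it for the root lattices and for $A_n^*$ and $D_n^*$, and Worley~\cite{Worley} did so for $E_6^*$ and $E_7^*$. The algorithms in~\cite{DSV,PAA} compute it for individual lattices by using the symmetry of the Voronoi cell. For moments of every order, the closest work after~\cite{MSVC} is that of Allen and Shoom~\cite{AS}, who treat $\ints^n$ and $A_n^*$. A polynomial of fixed degree can be integrated over a simplex in polynomial time, but the problem is NP-hard for growing powers of a general quadratic form~\cite{Baldoni}.

The integration step we use is not new. It is the decomposition of a polytope into pyramids, as in~\cite{CS,Lasserre,AS}, and in general it visits exponentially many faces. We show that, for our lattices, all but polynomially many of these faces can be given weight zero. For a root lattice the faces that remain correspond to the subdiagrams in the classification of Moody and Patera~\cite{MP}. Our bounds are not polynomial when the index grows with the dimension, so the recursion in~\cite{AS} remains the better one for $A_n^*$.

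Section~\ref{sec:lattices} fixes notation and relates the moments to the probability of error. Section~\ref{sec:main} states the three theorems. Section~\ref{sec:cell} describes the Voronoi cell of a glued lattice, and Section~\ref{sec:int} develops the method of integration. The recursions are derived in Section~\ref{sec:moments} and evaluated for $E_8$ in Section~\ref{sec:results}. The bounds on the order of a recurrence are proved in the appendix.

\section{Lattices, gluing, and the probability of error}\label{sec:lattices}

Let $\Lambda$ be an $n$-dimensional lattice. All vectors and integrals are taken in the space it spans, and a prime denotes the transpose. The closed \emph{Voronoi cell} is
\[
\vor(\Lambda)=\{\xbf \mid \xbf'\vbf\le \tfrac12\|\vbf\|^2\text{ for all }\vbf\in\Lambda\}.
\]
We write $V$ for its volume and
\[
M_\Lambda(m)=\int_{\vor(\Lambda)}\|\xbf\|^{2m}\,d\xbf,\qquad m=0,1,2,\dots
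\]
for its moments.

In white Gaussian noise of variance $\sigma^2$, lattice decoding is correct when the noise falls in $\vor(\Lambda)$. For any real $z$, expanding the Gaussian density about $\|\xbf\|^2=z$ shows that this has probability
\begin{equation}\label{eq:series}
P_C=\frac{e^{-z/2\sigma^2}}{(2\pi\sigma^2)^{n/2}}\sum_{m=0}^\infty\frac{1}{(2\sigma^2)^m m!}\int_{\vor(\Lambda)}(z-\|\xbf\|^2)^m\,d\xbf .
\end{equation}
The choice $z=0$ gives the alternating series of~\cite{MSVC}. If $z$ is at least the squared covering radius, then the $m$th integral lies in $(0,Vz^m]$ and every term is positive. Since $\sum_{m>k}\lambda^m/m!\le 2^{-k}e^{2\lambda}$ for $\lambda\ge0$, the terms with $m>k$ then contribute at most
\begin{equation}\label{eq:tail}
V(2\pi\sigma^2)^{-n/2}e^{z/2\sigma^2}\,2^{-k}.
\end{equation}

A \emph{root lattice} $\Lambda_0$ is an orthogonal sum of lattices of types $A$, $D$ and $E$, called its \emph{components}. Its \emph{roots} are its vectors of squared length $2$, and the reflections in them generate the \emph{Weyl group} $W$. Choose simple roots, and form the pairs
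\[
(\abf_i,b_i)=\begin{cases}(-\alpha,0)&\text{for each simple root }\alpha,\\ (\theta,1)&\text{for the highest root $\theta$ of each component.}\end{cases}
\]
These pairs are the \emph{nodes} of the extended Dynkin diagram, in which two nodes are adjacent when their vectors are not orthogonal. The inequalities $\abf_i'\xbf\le b_i$ define the \emph{alcove} $S$.

A lattice $\Lambda$ is \emph{glued} from $\Lambda_0$ if $\Lambda_0\subseteq\Lambda\subseteq\Lambda_0^*$. Its \emph{glue vectors} are the nonzero points of $\Lambda\cap S$. For each divisor $r$ of $n+1$, the \emph{Coxeter lattice} $A_n^r$ is the lattice glued from $A_n$ with index $r$. More generally, we say that $\Lambda$ is \emph{within index $r$} of a lattice $\Lambda_0$ if $\Lambda\cap\Lambda_0$ has index at most $r$ in both $\Lambda$ and $\Lambda_0$.

\section{The main results}\label{sec:main}

A \emph{system} is a finite list of pairs $(\abf_i,b_i)$ such that only $\xbf=\mathbf 0$ satisfies $\abf_i'\xbf\le0$ for all $i$. A set $J$ of indices is \emph{independent} if the vectors $\abf_j$, $j\in J$, are linearly independent. In that case let $\Gamma_J$ be their Gram matrix, let $\mathbf b_J$ be the vector of the $b_j$, and let $\pbf_J$ be the shortest vector with $\abf_j'\pbf_J=b_j$ for all $j\in J$. Put
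\[
d_J=n-|J|,\qquad \rho_J=\|\pbf_J\|^2=\mathbf b_J'\Gamma_J^{-1}\mathbf b_J,\qquad h_{J,i}=b_i-\abf_i'\pbf_J .
\]
In particular $\pbf_\emptyset=\mathbf 0$. We write $J+i$ for $J\cup\{i\}$, where $i\notin J$.

Define numbers $U_J(m)$ by
\begin{align}
(d_J+2m)\,U_J(m)&=2m\rho_J\,U_J(m-1)+\sum_i h_{J,i}\,U_{J+i}(m) &&\text{if } d_J\ge1,\label{eq:rec}\\
U_J(m)&=\chi_J\,\rho_J^m\big/\sqrt{\det\Gamma_J}&&\text{if } d_J=0.\label{eq:init}
\end{align}
The sum is over those $i$ with $J+i$ independent, and the first term on the right of~\eqref{eq:rec} is absent when $m=0$. The number $\chi_J$ is $1$ if $h_{J,i}>0$ for every $i\notin J$, and is $0$ otherwise, with ties broken as follows. Fix distinct positive integers $w_i$, replace every $b_i$ by $b_i+\varepsilon^{w_i}$, and use the sign that $h_{J,i}$ has for small $\varepsilon>0$. This is the sign of the lowest coefficient of a nonzero polynomial in $\varepsilon$.

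Some indices will be \emph{marked}, always including those with $b_i\ne0$. Two indices are \emph{adjacent} if their vectors are not orthogonal. An independent set is \emph{admissible} if each of its connected components contains a marked index. The empty set is admissible. We shall see that~\eqref{eq:rec} closes up on the admissible sets, so we call their number the \emph{size} of the system.

\begin{theorem}\label{thm:glued}
Let $\Lambda$ be glued, with index $r$, from a root lattice $\Lambda_0$ with $s$ components. Take the system consisting of the nodes and the pairs $(\gbf,\frac12\|\gbf\|^2)$ for the glue vectors $\gbf$. Mark everything except the simple roots that are orthogonal to all glue vectors. Then
\[
M_\Lambda(m)=|W|\,U_\emptyset(m)\qquad\text{for all }m\ge0,
\]
and only admissible sets are needed to evaluate~\eqref{eq:rec}. The size of the system is
\begin{enumerate}
\item $O(n^{2rs})$ for fixed $r$ and $s$,
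\item at most $\big(2(n+1)/r\big)^{2r}$ for $A_n^r$, whatever the value of $r$,
\item $O(n^2)$ for every lattice glued from $D_n$.
\end{enumerate}
For fixed $r$ and $s$, once the coefficients are tabulated, each further moment costs a bounded number of arithmetic operations per admissible set.
\end{theorem}

The next theorem does not require $\Lambda$ to contain the root lattice, to lie in its dual, or to be invariant under its Weyl group.

\begin{theorem}\label{thm:index}
Let $\Lambda$ be within index $r$ of $A_n$, $D_n$ or $\ints^n$. There is an explicit list of systems, of total size at most $C_r\,n^{O(r^5)}$, such that $M_\Lambda(m)$ is a fixed integer multiple of the sum of their values $U_\emptyset(m)$. Here $C_r$ depends only on $r$. For fixed $r$, the rational numbers $M_\Lambda(0)/V,\dots,M_\Lambda(m)/V$ can be computed exactly from a basis of $\Lambda$, in time polynomial in $m$ and the bit length of the basis.
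\end{theorem}

By a \emph{recurrence of order $L$} for the moments we mean an identity
\begin{equation}\label{eq:order}
\sum_{i=0}^{L}p_i(m)\,M_\Lambda(m+i)=0\qquad\text{for all large }m,
\end{equation}
where the $p_i$ are polynomials, not all zero.

\begin{theorem}\label{thm:An}
The moments of $A_n$ are
\[
M_{A_n}(m)=\frac{n\sqrt{n+1}}{n+2m}\,\mu_{1,1}(m).
\]
Here $\mu_{k,l}$ is defined for $k,l\ge1$ with $d=n+1-k-l\ge0$ by $\mu_{k,l}(0)=1$ and, for $m\ge1$,
\begin{equation}\label{eq:An}
\mu_{k,l}(m)=\frac{2mkl\,\mu_{k,l}(m-1)+dl\,\mu_{k+1,l}(m)+dk\,\mu_{k,l+1}(m)}{(k+l)(d+2m)},
\end{equation}
the last two terms being absent when $d=0$. The least order $L_n$ of a recurrence for these moments satisfies
\[
\#\Big\{\frac{kl}{k+l}\ \Big|\ k,l\ge1,\ k+l\le n+1\Big\}\ \le\ L_n\ \le\ \Big\lfloor\frac{(n+1)^2}{4}\Big\rfloor ,
\]
and $L_n=n^2/4+O(n\log^7n)$. For $E_8$ the least order is exactly $9$.
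\end{theorem}

All these recursions also give the integrals in~\eqref{eq:series}. One only has to replace $\rho_J$ by $z-\rho_J$. In~\eqref{eq:An} the role of $\rho_J$ is played by $kl/(k+l)$.

\section{The Voronoi cell of a glued lattice}\label{sec:cell}

We use two standard facts~\cite[Chapters 1 and 4]{Humphreys}. The images under $W$ of the \emph{chamber}, defined by $\alpha'\xbf\ge0$ for all simple roots $\alpha$, tile space. The affine Weyl group $W\ltimes\Lambda_0$ contains the reflections in the walls of $S$, and each of its orbits meets $S$ exactly once.

Reflection in a root $\alpha$ sends $\ybf\in\Lambda_0^*$ to $\ybf-(\alpha'\ybf)\alpha\in\ybf+\Lambda_0$. So the orbit of $\ybf$ under the affine Weyl group is the coset $\ybf+\Lambda_0$. It follows that a glued lattice of index $r$ is invariant under $W$ and has $r-1$ glue vectors, one in each nonzero coset. The next lemma is the classical reflection argument; compare~\cite{CS}.

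\begin{lemma}\label{lem:cell}
If $\Lambda$ is glued from $\Lambda_0$, then the part of $\vor(\Lambda)$ in the chamber is
\[
\{\xbf\in S\mid \gbf'\xbf\le\tfrac12\|\gbf\|^2\text{ for every glue vector }\gbf\}.
\]
\end{lemma}
\begin{proof}
The highest roots and the glue vectors belong to $\Lambda$, which gives one inclusion. For the other, let $\xbf$ be interior to $S$, and let $\ybf$ be a point nearest to $\xbf$ in some coset of $\Lambda_0$ in $\Lambda$. If $\ybf\notin S$, a wall of $S$ strictly separates $\ybf$ from $\xbf$. Reflection in this wall gives a nearer point of the same coset, which is impossible. So the representative in $S$ of each coset is a nearest point of that coset, and by continuity this holds for every $\xbf\in S$. The stated inequalities say that none of these representatives is nearer to $\xbf$ than the origin.
\end{proof}

\section{Integrating over a polytope}\label{sec:int}

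We first prove the pyramid recursion~\cite{CS,Lasserre} in a form that allows redundant inequalities, degenerate vertices and empty polytopes. The perturbation is the one used in linear programming~\cite{Charnes}.

\begin{lemma}\label{lem:pyramid}
For any system, let $\Pi=\{\xbf\mid\abf_i'\xbf\le b_i\text{ for all }i\}$. Then $U_\emptyset(m)=\int_\Pi\|\xbf\|^{2m}d\xbf$. If $\rho_J$ is replaced by $z-\rho_J$ in~\eqref{eq:rec} and~\eqref{eq:init}, the same holds with integrand $(z-\|\xbf\|^2)^m$.
\end{lemma}
\begin{proof}
Let $f(\xbf)$ be $\|\xbf\|^2$ or $z-\|\xbf\|^2$. Replace each $b_i$ by $b_i+\varepsilon^{w_i}$, and use a superscript $\varepsilon$ for the perturbed objects. If $\sum\lambda_i\abf_i=\mathbf 0$ is a nontrivial relation, then $\sum\lambda_i(b_i+\varepsilon^{w_i})$ is a nonzero polynomial. Hence, for all small $\varepsilon>0$, bounding hyperplanes with dependent normals have no common point.

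For independent $J$, let $F_J$ be the subset of the bounded polytope $\Pi^\varepsilon$ on which the inequalities in $J$ are equalities. At every point of $\Pi^\varepsilon$ the tight inequalities are independent. So $F_J$ is either empty or of dimension $d_J$, and its facets are the nonempty sets $F_{J+i}$, which are distinct. Put
\[
U^\varepsilon_J(m)=\frac1{\sqrt{\det\Gamma_J}}\int_{F_J}f^m,
\]
where $\det\Gamma_\emptyset=1$ and a point has measure one. For $d_J=0$ and small $\varepsilon$, this equals $\chi_Jf(\pbf_J^\varepsilon)^m/\sqrt{\det\Gamma_J}$.

Let $d_J\ge1$ and write $\pbf=\pbf_J^\varepsilon$. For $\xbf\in F_J$ the vector $\xbf-\pbf$ is orthogonal to $\pbf$, so $(\xbf-\pbf)'\nabla f=2(f-f(\pbf))$. The divergence of the field $(\xbf-\pbf)f^m$ within $F_J$ is therefore
\[
(d_J+2m)f^m-2mf(\pbf)f^{m-1}.
\]
The outward normal of $F_{J+i}$ points along the component $\abf_i^\perp$ of $\abf_i$ orthogonal to the $\abf_j$, $j\in J$. On this facet $(\xbf-\pbf)'\abf_i^\perp=h^\varepsilon_{J,i}$, and $\|\abf_i^\perp\|^2=\det\Gamma_{J+i}/\det\Gamma_J$. The divergence theorem now gives
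\[
(d_J+2m)U_J^\varepsilon(m)=2mf(\pbf)U_J^\varepsilon(m-1)+\sum_ih^\varepsilon_{J,i}U^\varepsilon_{J+i}(m).
\]
This also holds if $F_J$ is empty, because every term is then zero.

The coefficients are continuous in $\varepsilon$. By induction on $d_J+m$, we get $U_J^\varepsilon(m)\to U_J(m)$ as $\varepsilon\downarrow0$. Finally, the sets $\Pi^\varepsilon$ decrease to $\Pi$, so $U_\emptyset^\varepsilon(m)\to\int_\Pi f^m$.
\end{proof}

The next lemma removes most of the sets $J$. A \emph{free path} is a sequence of distinct unmarked indices in which every index, other than the first and last, is adjacent only to its predecessor and its successor.

\begin{lemma}\label{lem:sparse}
Let $J$ be admissible.
\begin{enumerate}
\item If $h_{J,i}\ne0$, then $i$ is marked or adjacent to an element of $J$. In particular, $J+i$ is then admissible if it is independent.
\item The indices of a free path that are missing from $J$ are consecutive. So there are at most $1+\binom{k+1}{2}$ possible intersections of $J$ with a free path of $k$ indices.
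\end{enumerate}
\end{lemma}
\begin{proof}
The vector $\pbf_J$ lies in the span of the $\abf_j$, $j\in J$. If $i$ is unmarked and adjacent to no element of $J$, then $b_i=0$ and $\abf_i'\pbf_J=0$, so $h_{J,i}=0$. For the second claim, a run of elements of $J$ between two missing indices of a free path would contain a component of $J$ with no marked index.
\end{proof}

\begin{example}[The hexagonal lattice as $A_2^*$]
There are two glue vectors $\gbf_1,\gbf_2$, of squared length $\frac23$ and inner product $\frac13$. The line $\theta'\xbf=1$ misses the polytope in Lemma~\ref{lem:cell} and contributes nothing. For $J=\{\gbf_1\}$ we have $\rho_J=\frac16$. The only nonzero term of the sum in~\eqref{eq:rec} comes from $\{\gbf_1,\gbf_2\}$, with $h=\frac16$, $\rho=\frac29$ and $\det\Gamma=\frac13$. So
\[
(1+2m)U_J(m)=\tfrac m3\,U_J(m-1)+\tfrac{\sqrt3}{6}\big(\tfrac29\big)^m,\qquad M_{A_2^*}(m)=\frac{2U_J(m)}{m+1}.
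\]
The first two values are $1/\sqrt3$ and $5\sqrt3/162$, the area and second moment of the hexagon.
\end{example}

\section{The moments}\label{sec:moments}

\subsection{Glued lattices}

\begin{proof}[Proof of Theorem~\ref{thm:glued}]
The formula follows from invariance under $W$ and Lemmas~\ref{lem:cell} and~\ref{lem:pyramid}. By Lemma~\ref{lem:sparse}, only admissible sets are needed. It remains to count them.

In each component write $\theta=\sum c_i\alpha_i$, where the $c_i$ are positive integers. For a glue vector $\gbf$, the numbers $\alpha_i'\gbf$ are nonnegative integers with $\sum c_i\alpha_i'\gbf\le1$. So $\gbf$ marks at most one simple root in each component, and that root has $c_i=1$. There are therefore at most $rs$ marked nodes.

Unmarked nodes are adjacent to no glue vector. Hence the nodes of an admissible set form a union of at most $rs$ connected subdiagrams, each containing a marked node. The extended diagram has $O(n^2)$ connected subdiagrams, and there are $2^{r-1}$ sets of glue vectors. This proves the first bound.

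For $A_n^r$, put $\ell=(n+1)/r$. The diagram is a cycle, and the glue vectors are the fundamental weights numbered $\ell,2\ell,\dots,(r-1)\ell$. So there are $r$ marked nodes, separated by $r$ free paths of $\ell-1$ nodes. By Lemma~\ref{lem:sparse} the size is at most
\[
2^{r-1}\,2^r\Big(1+\binom\ell2\Big)^r\le(2\ell)^{2r}.
\]
For $D_n$ we have $r\le4$, and only the four end nodes can be marked. The other nodes form one free path, so the size is $O(n^2)$.

Finally, each component of the diagram is a cycle or a tree with at most four leaves, so a connected subdiagram has at most four neighbours. By Lemma~\ref{lem:sparse}, the sum in~\eqref{eq:rec} has at most $5rs+r$ nonzero terms.
\end{proof}

\subsection{Lattices within bounded index}

Lemma~\ref{lem:cell} is no longer available here. We instead find a large group of coordinate permutations that preserves the lattice, and cut a fundamental region of the Voronoi cell into polynomially many pieces to which Lemma~\ref{lem:sparse} applies.

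\begin{proof}[Proof of Theorem~\ref{thm:index}]
A lattice within index $r$ of $D_n$ is within index $2r$ of $\ints^n$. So let $\Lambda_0$ be $A_n\subset\ints^N$ with $N=n+1$, or $\ints^N$ with $N=n$. Put $K=\Lambda\cap\Lambda_0$, and let $K_1=K,K_2,\dots,K_q$ be its cosets in $\Lambda$. Then $q\le r$ and $\Lambda\subseteq q^{-1}\ints^N$.

\emph{Step 1: short vectors define $\vor(K)$.} Call the vectors $\ebf_i-\ebf_j$, $i\ne j$, \emph{elementary} for $A_n$, and the vectors $\pm\ebf_i$ elementary for $\ints^n$. A vector $\vbf\in K$ with $\|\vbf\|_1>2r$ is a sum of more than $r$ elementary vectors, with no cancellation in any coordinate. Two of the partial sums of $0,1,\dots,r$ terms are congruent modulo $K$. This gives $\vbf=\ubf+\wbf$, where $\ubf,\wbf\in K$ have smaller $1$-norm and $\ubf'\wbf\ge0$. The Voronoi inequalities of $\ubf$ and $\wbf$ then imply that of $\vbf$. (Both devices are familiar; see~\cite{Gomory} for the first and~\cite{ADS} for a recent use of the second.) By induction,
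\begin{equation}\label{eq:short}
\vor(K)=\{\xbf\mid\xbf'\vbf\le\tfrac12\|\vbf\|^2\text{ for all }\vbf\in K\text{ with }0<\|\vbf\|_1\le2r\}.
\end{equation}
Each elementary vector $\ebf$ has a multiple $k\ebf\in K$ with $1\le k\le r$, so $|\xbf'\ebf|\le r$ on $\vor(K)$. It follows that $\|\xbf\|_\infty\le r$ on $\vor(K)$, where for $A_n$ we use that the coordinates sum to zero.

\emph{Step 2: symmetry.} Call coordinates $i$ and $j$ equivalent if $\ebf_i-\ebf_j\in K$ and $y_i-y_j\in\ints$ for all $\ybf\in\Lambda$. The class of $i$ is determined by the coset $\ebf_i-\ebf_1+K$ and by the character $\ybf\mapsto y_i\bmod1$ of $\Lambda/K$. So there are at most $r^2$ classes. Reorder the coordinates so that the classes are intervals, which we call \emph{blocks}.

Exchanging equivalent coordinates changes $\ybf\in\Lambda$ by $-(y_i-y_j)(\ebf_i-\ebf_j)\in K$. Hence the group $G$ of permutations within blocks preserves every coset $K_j$. If $T$ is the cone of vectors that are nonincreasing on each block, then
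\[
M_\Lambda(m)=|G|\int_{T\cap\vor(\Lambda)}\|\xbf\|^{2m}d\xbf .
\]

\emph{Step 3: the pieces.} Let $\xbf\in\vor(\Lambda)$ be interior to $T$. Choose a point $\ybf_j$ of $K_j$ nearest to $\xbf$, with $\ybf_1=\mathbf0$. Then $\ybf_j\in T$, since otherwise exchanging two coordinates in a block would give a nearer point of $K_j$. Both $\xbf$ and $\xbf-\ybf_j$ lie in $\vor(K)$, so $\|\ybf_j\|_\infty\le2r$.

For every tuple with $\ybf_1=\mathbf0$, $\ybf_j\in K_j\cap T$ and $\|\ybf_j\|_\infty\le2r$, form the polytope
\begin{equation}\label{eq:piece}
\{\xbf\in T\mid \xbf-\ybf_j\in\vor(K)\text{ and }\xbf'\ybf_j\le\tfrac12\|\ybf_j\|^2\text{ for all }j\}.
\end{equation}
On this polytope $\ybf_j$ is a nearest point of $K_j$ and is no nearer than the origin, so the polytope lies in $T\cap\vor(\Lambda)$. We have just shown that the polytopes cover that set up to measure zero. Any two overlap in measure zero, because the translates of $\vor(K)$ by a coset of $K$ form a tiling.

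The entries of $\ybf_j$ come from a set of at most $4r^2+1$ values, and $\ybf_j$ is determined by how often each value occurs in each block. So there are $(N+1)^{O(r^5)}$ tuples.

\emph{Step 4: the size of a piece.} Fix a tuple, and cut the blocks wherever some $\ybf_j$ changes value. This gives $O(r^5)$ \emph{segments}. For $\xbf\in T$, each $\xbf-\ybf_j$ is nonincreasing on every segment. Permutations within segments preserve $K$ and both norms in~\eqref{eq:short}. By the rearrangement inequality, to test $\xbf-\ybf_j\in\vor(K)$ we therefore need only those $\vbf$ in~\eqref{eq:short} that are nonincreasing on every segment. Such a $\vbf$ vanishes outside the first $2r$ and last $2r$ coordinates of the segments. So the number of these vectors is bounded in terms of $r$.

Describe~\eqref{eq:piece} by the inequalities $x_{i+1}\le x_i$ within blocks, the inequalities for these $\vbf$, and the inequalities for $\ybf_2,\dots,\ybf_q$. This is a system, since some of its inequalities already define the nonempty bounded set $T\cap\vor(K)$. Leave $x_{i+1}\le x_i$ unmarked when $i$ and $i+1$ lie in one segment and neither is among its first or last $2r$ coordinates. Mark everything else.

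The number of marked indices is bounded in terms of $r$. An unmarked vector $\ebf_{i+1}-\ebf_i$ is orthogonal to every $\vbf$ and $\ybf_j$ in the system. So the unmarked indices form at most one free path in each segment. Lemma~\ref{lem:sparse} bounds the size by $C_r\,n^{O(r^5)}$, and summing over the tuples gives a bound of the same form. Lemma~\ref{lem:pyramid} gives the formula for $M_\Lambda(m)$.

\emph{Step 5: exact arithmetic.} For fixed $r$, the cosets, blocks, systems, admissible sets and coefficients are found by enumeration and linear algebra over $\ints$ and $\mathbb Q$ in polynomial time. The $\rho_J$ and $h_{J,i}$ are rational. For $d_J=0$ the number $1/(V\sqrt{\det\Gamma_J})$ is also rational, because $\sqrt{\det\Gamma_J}/V$ and $V^2$ are. Let $Q$ be a common denominator of all these numbers, chosen with polynomially many bits.

Each use of~\eqref{eq:rec} lowers $d_J+m$ by one and strictly lowers the divisor $d_J+2m$. Hence $(n+2m)!\,Q^{n+m+1}U_J(m)/V$ is an integer. It has polynomially many bits, because the recursion has depth at most $n+m$.
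\end{proof}

\subsection{The root lattices}\label{sec:root}

Let $\Lambda=\Lambda_0$ be irreducible, and label the node of the highest root by $0$. With $c_0=1$ we have $\sum_ic_i\abf_i=\mathbf0$, and up to scale this is the only relation. The nonempty admissible sets are therefore the connected proper subdiagrams containing $0$. For these, $\Gamma_J$ is the Cartan matrix of a connected Dynkin diagram, whose inverse has positive entries, and
\[
\rho_J=(\Gamma_J^{-1})_{00},\qquad h_{J,i}=-\sum_{j\in J}(\abf_i'\abf_j)(\Gamma_J^{-1})_{j0}\quad(i\notin J).
\]
Put $\pi_{J,i}=c_ih_{J,i}$. This is positive if $i$ is adjacent to $J$, and zero otherwise. For the empty set, $\pi_{\emptyset,0}=1$ and the other values vanish. The identity $\sum_ic_i(b_i-\abf_i'\xbf)=1$ shows that $\sum_i\pi_{J,i}=1$. In fact the $\pi_{J,i}$ are the barycentric coordinates of $\pbf_J$ in the simplex $S$.

If $J$ omits only the node $i$, then $\chi_J=1$ and $\sqrt{\det\Gamma_J}=c_iV$. Induction in~\eqref{eq:rec} gives $U_J(0)=1/(V\,d_J!\prod_{i\notin J}c_i)$. So $\mu_J(m)=U_J(m)/U_J(0)$ satisfies $\mu_J(0)=1$ and
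\begin{equation}\label{eq:root}
(d_J+2m)\mu_J(m)=2m\rho_J\,\mu_J(m-1)+d_J\sum_i\pi_{J,i}\,\mu_{J+i}(m).
\end{equation}
In particular,
\[
M_\Lambda(m)=V\mu_\emptyset(m)=\frac{nV}{n+2m}\,\mu_{\{0\}}(m).
\]

The inverse Cartan matrix of a path with $p$ nodes has $(u,v)$ entry $u(p+1-v)/(p+1)$ for $u\le v$. For $A_n$, the set $J$ is a path with $k-1$ nodes on one side of $0$ and $l-1$ on the other. So $d_J=n+1-k-l$ and $\rho_J=kl/(k+l)$. When $d_J\ge1$, the weights for increasing $k$ and $l$ are $l/(k+l)$ and $k/(k+l)$ respectively. Since $V=\sqrt{n+1}$, this proves the formula for the moments in Theorem~\ref{thm:An}. The statements about order are proved in the appendix.

\section{Results for $E_8$}\label{sec:results}

The extended diagram of $E_8$ starts at node $0$ with a path whose coefficients $c_i$ are $1,2,3,4,5,6$. The sixth node carries one arm with coefficient $3$ and another with coefficients $4,2$. For $1\le j\le6$ there is one admissible set with $j$ nodes. There are two with seven nodes, reached with weights $\frac37$ and $\frac47$. All these sets are paths ending at $0$, so a set with $j$ nodes has $\rho_J=j/(j+1)$.

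The first set with seven nodes leads only to a diagram of type $D_8$, for which $\rho_J=1$. The second leads to the same diagram with weight $\frac34$, and with weight $\frac14$ to a path, for which $\rho_J=\frac89$. Let $\mu_j$ belong to the set with $j$ nodes, taking the weighted average for $j=7$ and $j=8$. Then $M_{E_8}(m)=\mu_0(m)$, where $\mu_j(0)=1$ and
\begin{equation}\label{eq:E8}
\begin{aligned}
(8-j+2m)\mu_j(m)&=\frac{2mj}{j+1}\,\mu_j(m-1)+(8-j)\mu_{j+1}(m),\qquad 0\le j\le7,\\
\mu_8(m)&=\tfrac67+\tfrac17\big(\tfrac89\big)^m .
\end{aligned}
\end{equation}
The first values are
\[
M_{E_8}(1)=\frac{929}{1620},\qquad M_{E_8}(2)=\frac{110567}{320760},\qquad M_{E_8}(3)=\frac{15018865}{70053984}.
\]
The first agrees with the quantizing constant $929/12960$ in~\cite{CS}. As a further check,~\eqref{eq:An} gives $M_{A_3}(1)=3/4$ and $M_{A_3}(2)=41/120$, in agreement with~\cite{MSVC}.

The covering radius of $E_8$ is $1$. Taking $z=1$ in~\eqref{eq:series}, the exact probability of error under lattice decoding is
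\[
P_E=1-\frac{e^{-1/2\sigma^2}}{(2\pi\sigma^2)^4}\sum_{m=0}^\infty\frac{\gamma_0(m)}{(2\sigma^2)^m\,m!},
\]
where $\gamma_j(0)=1$ and, for $m\ge1$ and $0\le j\le7$,
\[
(8-j+2m)\gamma_j(m)=\frac{2m}{j+1}\,\gamma_j(m-1)+(8-j)\gamma_{j+1}(m),\qquad\gamma_8(m)=\frac1{7\cdot9^m}.
\]
The series is computed without subtraction. Every truncation gives an upper bound on $P_E$, with error at most~\eqref{eq:tail}.

\section{Conclusion}

One linear recursion gives all the moments of every lattice glued from a root lattice. It has polynomial size when the index and the number of components are bounded, and it extends to all lattices within bounded index of $A_n$, $D_n$ or $\ints^n$. The resulting recurrence in $m$ has the least possible order for $E_8$, and asymptotically the least possible order for $A_n$. We do not know whether the moments of $A_n^r$ can be computed exactly in polynomial time when $r$ is unrestricted.

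\appendix

\subsection{Singular points of the distribution of the norm}

We keep the notation of Section~\ref{sec:root}. For admissible $J$, let $F_J$ be the face of $S$ on which the inequalities in $J$ are equalities. Let $\Phi_J(t)$ be the probability that $\|\xbf\|^2\le t$ when $\xbf$ is uniform on $F_J$. By Lemma~\ref{lem:cell}, $\Phi_\emptyset$ is also the distribution function of $\|\xbf\|^2$ on the Voronoi cell.

\begin{lemma}\label{lem:sing}
For an irreducible root lattice, $\Phi_\emptyset$ fails to be analytic at $\rho_J$ for every nonempty admissible set $J$.
\end{lemma}
\begin{proof}
Let $J$ be admissible and write $d=d_J$. The function $\Phi_J$ vanishes below $\rho_J$, and for $d=0$ it is the unit step at $\rho_J$. For $d\ge1$, the simplex $F_J$ is the union of the pyramids with apex $\pbf_J$ over the faces $F_{J+i}$, and these have volume fractions $\pi_{J,i}$. A uniform point of such a pyramid has squared norm
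\[
\rho_J+\xi^{2/d}(\|\ybf\|^2-\rho_J),
\]
where $\xi$ and $\ybf$ are independent and uniform on $[0,1]$ and $F_{J+i}$. So, for $t>\rho_J$,
\begin{equation}\label{eq:cdf}
\Phi_J(t)=\frac d2(t-\rho_J)^{d/2}\int_t^\infty(u-\rho_J)^{-d/2-1}\sum_i\pi_{J,i}\Phi_{J+i}(u)\,du .
\end{equation}
Here and below the sum is over those $i$ with $\pi_{J,i}>0$. For these $\pbf_{J+i}\ne\pbf_J$, and so $\rho_{J+i}>\rho_J$.

Fix $\tau>0$. We claim that, near $\tau$, we can write $\Phi_J=A_J+B_J$, where $A_J$ is analytic, $B_J$ vanishes to the left of $\tau$, and the following hold.
\begin{itemize}
\item If no admissible $H\supseteq J$ has $\rho_H=\tau$, then $B_J=0$.
\item Otherwise, let $e(J)$ be the largest $d_H$ among such sets $H$. Then, for some $\beta_J>0$,
\[
B_J(t)\sim(-1)^{d-e(J)}\beta_J\,(t-\tau)^{d-e(J)/2}\qquad\text{as }t\downarrow\tau .
\]
\end{itemize}

We use induction on $d$. The case $d=0$ is immediate, so let $d\ge1$. If $\rho_J>\tau$, then $\Phi_J$ vanishes near $\tau$ and no such $H$ exists. If $\rho_J=\tau$, then $e(J)=d$ and every $\Phi_{J+i}$ in~\eqref{eq:cdf} vanishes near $\tau$. The integral is then a positive constant for $t$ just above $\tau$, and the claim holds with $A_J=0$.

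If $\rho_J<\tau$, write $\int_t^\infty=\int_\tau^\infty-\int_\tau^t$ in~\eqref{eq:cdf}. The constant first integral and the functions $A_{J+i}$ give an analytic contribution. What remains is
\[
B_J(t)=-\frac d2(t-\rho_J)^{d/2}\int_\tau^t(u-\rho_J)^{-d/2-1}\sum_i\pi_{J,i}B_{J+i}(u)\,du .
\]
This vanishes if no $H$ exists. Otherwise, note that every admissible $H$ strictly containing $J$ contains some $J+i$ with $\pi_{J,i}>0$, because $H$ is connected and contains $0$. So $e(J)$ is the largest of the values $e(J+i)$ that are defined. The terms attaining this value have the smallest exponent, $d-1-e(J)/2$, and they all have sign $(-1)^{d-1-e(J)}$. They cannot cancel, and integration proves the claim.

Now take $J=\emptyset$ and $\tau=\rho_H$ for a nonempty admissible set $H$. Then $B_\emptyset$ vanishes just to the left of $\tau$ but not just to the right. So $\Phi_\emptyset$ is not analytic at $\tau$.
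\end{proof}

\subsection{The least order of a recurrence}

We now complete the proof of Theorem~\ref{thm:An}.

\emph{Lower bounds.} We use the standard passage from a recurrence for moments to a differential equation for the measure; see, for example,~\cite{Batenkov}. Suppose that~\eqref{eq:order} holds. After multiplying it by a polynomial with suitable integer roots, we may assume that it holds for all $m\ge0$.

Let $\nu$ be the measure with distribution function $\Phi_\emptyset$. Let $\Theta$ be the operator $g\mapsto-\frac{d}{dt}(tg)$, which is the adjoint of $t\frac d{dt}$. Applying the compactly supported distribution
\[
\sum_{i=0}^Lp_i(\Theta)(t^i\nu)
\]
to $t^m$ gives $V^{-1}\sum_ip_i(m)M_\Lambda(m+i)=0$. It therefore annihilates every polynomial, and so is zero.

Thus $\nu$ satisfies a linear differential equation with polynomial coefficients. Let $D$ be the largest degree of the $p_i$, and let $\lambda_i$ be the coefficient of $m^D$ in $p_i$. The leading coefficient of the equation is $(-t)^D\sum_{i=0}^L\lambda_it^i$, which has at most $L$ positive zeros. On an interval without zeros, every distributional solution is an analytic function. So $\Phi_\emptyset$ is analytic at all but at most $L$ positive points.

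By Lemma~\ref{lem:sing}, $L$ is at least the number of distinct values of $\rho_J$ over the nonempty admissible sets. For $A_n$ these values are the numbers $kl/(k+l)$. For $E_8$ they are the nine numbers $\frac12,\frac23,\dots,\frac89,1$.

\emph{Upper bounds.} Since $\mu_{k,l}=\mu_{l,k}$, the recursion~\eqref{eq:An} has $L=\lfloor(n+1)^2/4\rfloor$ unknowns. It expresses their values at $m+1$ as linear combinations of their values at $m$, with coefficients in $\mathbb Q(m)$. So $M_{A_n}(m),\dots,M_{A_n}(m+L)$ are $L+1$ linear forms in $L$ unknowns over $\mathbb Q(m)$. These forms are dependent, and clearing denominators gives a recurrence of order $L$. For $E_8$ the same argument applies to~\eqref{eq:E8}, with the nine unknowns $\mu_1,\dots,\mu_7$, $1$ and $(8/9)^m$.

\emph{Comparing the bounds for $A_n$.} Consider the cubic surface
\[
X_2X_3X_4+X_1X_3X_4+X_1X_2X_4+X_1X_2X_3=0 .
\]
It contains the lines $X_1=X_2=0$ and $X_1+X_2=X_3+X_4=0$, and those obtained from them by permuting coordinates. Heath-Brown~\cite{HB} proved that, for $B\ge2$, the surface has $O(B\log^6B)$ primitive integer points with $\max|X_i|\le B$ that lie on none of these lines.

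If two different unordered pairs $\{k,l\}$ and $\{u,v\}$ satisfy $kl/(k+l)=uv/(u+v)$, then $(k,l,-u,-v)$ lies on the surface and on none of the lines. Summing over the greatest common divisor $g$ of the coordinates, the number of such coincidences is
\[
O\Big(\sum_{g\le n+1}\frac ng\log^6n\Big)=O(n\log^7n).
\]
The two bounds for $L_n$ differ by at most this number. Hence $L_n=n^2/4+O(n\log^7n)$. \qed

\end{document}
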